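# A least-squares proof of the LP-equivalence of the enhanced chain and node cut set models for the 3-club problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 3-club of a graph is a node set whose induced subgraph has diameter three or less. Almeida and Carvalho (2014) proposed two compact formulations for finding a largest 3-club. They stated that both are LP-equivalent to the exponentially large node cut set formulation and dominate the chain, neighbourhood, and recursive formulations. For the first of the two, the enhanced chain formulation, we give a short self-contained proof of this statement on every graph. It minimizes one sum of squares and uses no flows, duality theorem, or induction. For the second, the enhanced recursive formulation, we prove dominance over the recursive and chain formulations, and we show by counterexamples that the other two claims are false.

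## 1. Introduction

A set of nodes of an undirected graph is a $k$-club if any two of its members are joined, inside the set, by a chain with at most $k$ edges. Finding a largest $k$-club is NP-hard (Bourjolly, Laporte, & Pesant, 2002), and integer models for the problem are commonly judged by their linear programming (LP) relaxations.

Bourjolly et al. (2002) gave the chain formulation [F_C], and Veremyev and Boginski (2012) the recursive formulation [F_R]. For $k=3$, Almeida and Carvalho (2012) introduced the neighbourhood formulation [F_N] and the node cut set formulation [F_S]. Cut-like formulations for general $k$ were later studied by Salemi and Buchanan (2020).

Almeida and Carvalho (2014) added the enhanced chain formulation [F_EC] and the enhanced recursive formulation [F_ER]. Their main result states that, for $k=3$, these two are LP-equivalent to [F_S] and dominate [F_C], [F_N], and [F_R]. We give a simpler proof of every true part of this result and refute the remaining parts. Throughout the paper, $k=3$.

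Section 2 fixes the notation. Section 3 describes the approach and its sources, and Section 4 states the formulations. All proofs are in Section 5, and Section 6 concludes.

## 2. Definitions and notation

Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$, and let $N_a$ be the set of neighbours of node $a$. A *pair* $\{i,j\}$ always consists of two nonadjacent nodes $i<j$. For a vector $x$ and an index set $U$, write $x(U)=\sum_{u\in U}x_u$. Put
$$c_{ab}=x(N_a\cap N_b),\qquad E_{ij}=\{(p,q)\in E:\ p\in N_i\setminus N_j,\ q\in N_j\setminus N_i\}.$$
The edges of $E_{ij}$ form a bipartite graph with sides $N_i\setminus N_j$ and $N_j\setminus N_i$.

Given an edge set $H$, let $\delta(u)$ be the set of its edges at node $u$. A *cover* of $H$ is a node set that meets every edge of $H$. An *$x$-matching* of $H$ is a vector $y\ge 0$, indexed by $H$, with $y(\delta(u))\le x_u$ for all $u$.

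For a formulation [F], let $P[\mathrm F]$ be the projection of its LP feasible set onto the node variables, and let $Z[\mathrm F]_{LP}$ be its LP optimum. Formulation [F1] *dominates* [F2] if $P[\mathrm{F1}]\subseteq P[\mathrm{F2}]$ for every graph. The two are *LP-equivalent* if equality always holds.

We shall repeatedly use the inequality
$$\alpha_1+\dots+\alpha_l-(l-1)\le\min\{\alpha_1,\dots,\alpha_l\}\qquad\text{for }\alpha_1,\dots,\alpha_l\in[0,1].\tag{1}$$

## 3. Motivation and overview

Almeida and Carvalho (2014) compare [F_EC] with [F_S] by building a layered network and invoking the max-flow min-cut theorem. They use two more networks to compare [F_R] with [F_C], and a fourth for [F_ER].

The difficulty in the first comparison lies in the node-weighted form of Kőnig's theorem (see Schrijver, 2003, Chapter 21). The usual proofs of that result and of its Hall-type variant rely on network flows, on LP duality with total unimodularity, on induction over tight sets, or on node replication followed by a limit. Koperberg (2024) gives proofs of the last two kinds. We do not assume the result. In Section 5.1 we fit edge weights to the node weights by least squares. The signs of the errors give the cover, and lowering some weights gives the chain variables. Optimality is used only by varying a single edge weight.

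The ingredients of this argument have precedents. Least-squares residuals serve as certificates in proofs of Farkas' lemma (Dax, 1997) and in the primal-dual method of Barnes, Chen, Gopalakrishnan, and Johnson (2002). Korman, McCann, and Seis (2015) derive transport duality by quadratic penalization. Reading an optimal set from the signs of a minimum-norm point is due to Fujishige (see Fujishige, 2005). We are not aware of an earlier appearance of the particular proof given here.

In Section 5.2 we write the other projections explicitly, so that each dominance becomes a termwise comparison of sums. Two observations are taken from Almeida and Carvalho (2014) and justified again here: constraints (7) below are redundant, and the recursion variables may be set to their upper bounds.

The LP-equivalence of [F_ER] and [F_EC], Proposition 6 of that paper, is false even as a statement about optimal values. Section 5.3 gives the counterexamples.

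## 4. Review of formulations for the 3-club problem

We state the LP relaxations. Each maximizes $x(V)$ over $x\in[0,1]^V$, and all additional variables are nonnegative. Constraints indexed by $i,j$ are imposed for every pair. For a pair at distance greater than three they reduce to the packing constraint $x_i+x_j\le1$, which we therefore do not list separately.

### 4.1. Chain and neighbourhood formulations

Let $C_{ij}$ be the set of chains with two or three edges between $i$ and $j$. Formulation [F_C] is
$$x_i+x_j\le 1+\sum_{t\in C_{ij}}y_t,\qquad y_t\le x_r\quad(t\in C_{ij},\ r\text{ a node of }t).\tag{2}$$
Formulation [F_N] has one variable for each edge of $G$:
$$x_i+x_j\le 1+c_{ij}+z(E_{ij}),\qquad x_p+x_q-1\le z_{pq}\le\min\{x_p,x_q\}\quad((p,q)\in E).\tag{3}$$

### 4.2. Node cut set and enhanced chain formulations

The minimal node cut sets of Almeida and Carvalho (2012) are the minimal covers of $E_{ij}$. If $E_{ij}=\varnothing$, the only one is the empty set. Formulation [F_S] is
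$$x_i+x_j\le 1+c_{ij}+x(S)\qquad(S\text{ a minimal cover of }E_{ij}).\tag{4}$$
Formulation [F_EC] has a separate vector $y^{ij}$, indexed by $E_{ij}$, for each pair:
$$x_i+x_j\le 1+c_{ij}+y^{ij}(E_{ij}),\tag{5}$$
$$y^{ij}(\delta(u))\le x_u\qquad(u\text{ an end of an edge of }E_{ij}),\tag{6}$$
$$y^{ij}_{pq}\le\min\{x_i,x_j\}\qquad((p,q)\in E_{ij}).\tag{7}$$

### 4.3. Recursive formulations

Formulation [F_R] consists of
$$x_i+x_j\le1+v^{(2)}_{ij}+v^{(3)}_{ij}\tag{8}$$
and, for all nodes $a<b$,
$$v^{(2)}_{ab}\le\min\{x_a,x_b,c_{ab}\},\tag{9}$$
$$v^{(2)}_{ab}\ge \frac{c_{ab}}n+x_a+x_b-2,\tag{10}$$
$$v^{(3)}_{ab}\le\min\Big\{x_a,\sum_{p\in N_a}v^{(2)}_{pb}\Big\},\tag{11}$$
$$v^{(3)}_{ab}\ge\frac1n\sum_{p\in N_a}v^{(2)}_{pb}+x_a-1.\tag{12}$$
Here $v^{(2)}_{ba}=v^{(2)}_{ab}$. The diagonal variables $v^{(2)}_{bb}$ are not subject to (9) or (10). They occur only in constraints for adjacent nodes and do not affect (8).

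Formulation [F_ER] imposes (12) also with $a$ and $b$ interchanged on the right-hand side, and replaces (11) by
$$v^{(3)}_{ab}\le\min\Big\{x_a,\ x_b,\sum_{p\in N_a\setminus N_b}v^{(2)}_{pb},\sum_{q\in N_b\setminus N_a}v^{(2)}_{qa}\Big\}.\tag{13}$$
We shall see that (12) and (13) together can exclude a 3-club. We therefore also consider [F_ER′], obtained from [F_ER] by deleting both versions of (12). Clearly $P[\mathrm{F\_ER}]\subseteq P[\mathrm{F\_ER'}]$.

## 5. Comparison of formulations

### 5.1. Comparison of the LP relaxations of [F_EC] and [F_S]

**Proposition 1** (node-weighted Kőnig theorem). *Let $H$ be the edge set of a finite bipartite graph with sides $A$ and $B$ and real node weights $x\ge0$. The maximum of $y(H)$ over all $x$-matchings $y$ equals the minimum of $x(S)$ over all covers $S$.*

**Proof.** Any $x$-matching $y$ and cover $S$ satisfy $y(H)\le\sum_{s\in S}y(\delta(s))\le x(S)$.

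To attain equality, choose edge weights $w\ge0$ that minimize
$$\sum_{u\in A\cup B}e_u^2,\qquad\text{where } e_u=w(\delta(u))-x_u.$$
A minimizer exists because this function is continuous and tends to infinity with the largest entry of $w$. Adding $\varepsilon$ to $w_{pq}$ changes it by $2\varepsilon(e_p+e_q)+2\varepsilon^2$. Hence every edge $(p,q)$ satisfies
$$e_p+e_q\ge0,\quad\text{with equality if }w_{pq}>0.\tag{14}$$
Let
$$S=\{p\in A:e_p\ge0\}\cup\{q\in B:e_q>0\}.$$
An edge with no end in $S$ would have $e_p+e_q<0$, and an edge with both ends in $S$ has $e_p+e_q>0$. So by (14), $S$ is a cover and each edge of positive weight has exactly one end in $S$.

Each $s\in S$ has $w(\delta(s))\ge x_s$. Lower the weights at $s$ until they sum to $x_s$, which affects no other node of $S$. Each $u\notin S$ had $w(\delta(u))\le x_u$ from the start. The result is an $x$-matching $y$ with $y(H)=x(S)$. $\square$

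Let $\tau_{ij}$ be the common value in Proposition 1 for $H=E_{ij}$.

**Proposition 2.** *For every graph, $P[\mathrm{F\_EC}]=P[\mathrm{F\_S}]$. Both sets consist of the points $x\in[0,1]^V$ such that, for every pair,*
$$x_i+x_j\le1+c_{ij}+\tau_{ij}.\tag{15}$$
*In particular, $Z[\mathrm{F\_EC}]_{LP}=Z[\mathrm{F\_S}]_{LP}$.*

**Proof.** Since $x\ge0$, some minimal cover has minimum weight, so (4) is equivalent to (15). Constraints (6) say that $y^{ij}$ is an $x$-matching, so (5) and (6) can be met exactly when (15) holds.

To meet (7) as well, lower every entry of $y^{ij}$ that exceeds $\min\{x_i,x_j\}$ to that value. This preserves (6). If an entry was lowered, then by (1) that entry alone suffices for (5). $\square$

### 5.2. Comparison of [F_EC] with the other compact formulations

Write $h(p,j)=\min\{x_p,c_{pj}\}$. For each pair define
$$T^{\mathrm C}_{ij}=\sum_{p\in N_i}\ \sum_{q\in N_p\cap N_j}\min\{x_p,x_q\},\qquad T^{\mathrm N}_{ij}=\sum_{(p,q)\in E_{ij}}\min\{x_p,x_q\},$$
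$$T^{\mathrm R}_{ij}=\sum_{p\in N_i}h(p,j),\qquad T^{\mathrm{ER'}}_{ij}=\min\Big\{\sum_{p\in N_i\setminus N_j}h(p,j),\sum_{q\in N_j\setminus N_i}h(q,i)\Big\}.$$

**Proposition 3.** *The projections of* [F_C], [F_N], [F_R], *and* [F_ER′] *are described by $x\in[0,1]^V$ and* (15), *with the corresponding $T_{ij}$ in place of $\tau_{ij}$.*

**Proof.** Fix $x$ and set the diagonal variables to zero. Give every other additional variable the largest value that its upper bounds allow, treating $v^{(2)}$ before $v^{(3)}$. These values maximize all the bounds on $x_i+x_j$ in (2), (3), and (8) at once. By (1), they also satisfy the lower bounds in (3), (10), and, for [F_R], (12), since the terms divided by $n$ lie in $[0,1]$.

Thus $x$ lies in the projection exactly when each pair satisfies the inequality $x_i+x_j-1\le\Phi$ obtained by substituting these values. For example, [F_R] gives
$$\Phi=\min\{x_i,x_j,c_{ij}\}+\min\Big\{x_i,\sum_{p\in N_i}\min\{x_p,x_j,c_{pj}\}\Big\}.$$
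In all four cases, deleting the arguments $x_i$ and $x_j$ from the minima turns $\Phi$ into $c_{ij}+T_{ij}$.

Let $m=\min\{x_i,x_j\}$. By (1), the inequality depends only on the truncation $\min\{\Phi,m\}$. The truncation of a sum or minimum of nonnegative numbers is determined by the truncations of those numbers. Deleting an argument that is at least $m$ does not change the truncation of a minimum. Hence the deletions give an equivalent inequality. $\square$

**Proposition 4.** *For every graph,*
$$P[\mathrm{F\_EC}]\subseteq P[\mathrm{F\_N}]\subseteq P[\mathrm{F\_C}],$$
$$P[\mathrm{F\_EC}]\subseteq P[\mathrm{F\_ER'}]\subseteq P[\mathrm{F\_R}]\subseteq P[\mathrm{F\_C}].$$
*Consequently,* [F_ER] *also dominates* [F_R] *and* [F_C].

**Proof.** Fix a pair and omit its indices. By Propositions 2 and 3, it suffices to show that
$$\tau\le T^{\mathrm N}\le T^{\mathrm C}\qquad\text{and}\qquad\tau\le T^{\mathrm{ER'}}\le T^{\mathrm R}\le T^{\mathrm C}.$$

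Take an $x$-matching $y$ of $E_{ij}$ with total weight $\tau$. It satisfies $y_{pq}\le\min\{x_p,x_q\}$, and hence also $y(\delta(p))\le h(p,j)$ and $y(\delta(q))\le h(q,i)$ on the two sides. Summing gives $\tau\le T^{\mathrm N}$ and $\tau\le T^{\mathrm{ER'}}$.

Next, $T^{\mathrm N}$ is a subsum of $T^{\mathrm C}$, and the first sum in $T^{\mathrm{ER'}}$ is a subsum of $T^{\mathrm R}$. Finally, $\min\{x_p,\sum_qx_q\}\le\sum_q\min\{x_p,x_q\}$ gives $T^{\mathrm R}\le T^{\mathrm C}$. $\square$

### 5.3. Enhanced recursive formulation revisited

**Proposition 5.** *Neither* [F_ER] *nor* [F_ER′] *is LP-equivalent to* [F_EC], *and neither dominates* [F_N]. *More precisely:*

(a) *on a graph with 4 nodes, $Z[\mathrm{F\_ER}]_{LP}<Z[\mathrm{F\_EC}]_{LP}$;*

(b) *on a graph with 5 nodes, $P[\mathrm{F\_ER}]\not\subseteq P[\mathrm{F\_N}]$;*

(c) *on a graph with 19 nodes, $Z[\mathrm{F\_EC}]_{LP}\le12<37/3\le Z[\mathrm{F\_ER'}]_{LP}$.*

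**Proof.** (a) Take the complete graph on $\{i,j,p,q\}$ and delete edge $(i,j)$. The all-ones vector satisfies (15), so $Z[\mathrm{F\_EC}]_{LP}=4$. At that vector, (10) forces $v^{(2)}_{pj}>0$, and then (12) forces $v^{(3)}_{ij}>0$. But $N_i=N_j$, so (13) forces $v^{(3)}_{ij}=0$. Thus $Z[\mathrm{F\_ER}]_{LP}<4$, although the whole graph is a 3-club.

(b) Take two triangles $\{i,p,r\}$ and $\{j,q,r\}$ that share node $r$. Set $x_i=x_j=1$, and give every other variable of [F_ER] the value $1/2$. Then (8) holds. Any two distinct nodes $a,b$ have exactly one common neighbour and satisfy $N_a\setminus N_b\ne\varnothing$, so (9) and (13) hold. The right-hand sides of (10) and of both versions of (12) are at most $2/5$. The point is therefore feasible. However, $c_{ij}=1/2$ and $E_{ij}=\varnothing$, so (3) fails.

(c) Start with a chain $Q=(i,r_1,r_2,r_3,j)$ and attach eight leaves to $r_2$. Add a set $W$ of six nodes: $p_0,p_1,p_2$ adjacent to $i$, and $q_0,q_1,q_2$ adjacent to $j$. Finally, add the edges
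$$(p_0,q_1),\quad(p_0,q_2),\quad(p_1,q_0),\quad(p_2,q_0).$$
These four edges form $E_{ij}$. The graph has no triangles, and $N_i\cap N_j=\varnothing$.

Let $x\in P[\mathrm{F\_EC}]$, and let $\theta$ be its largest value on $W$. Since $\{p_0,q_0\}$ covers $E_{ij}$, we have $x_i+x_j\le1+2\theta$. Each leaf is at distance four from every node of $W$, so its value is at most $1-\theta$. Hence
$$x(V)\le(1+2\theta)+3+6\theta+8(1-\theta)=12.$$

Now let $x$ equal $1$ on $Q$, $1/3$ on $W$, and $2/3$ on the leaves, so that $x(V)=37/3$. We check the inequalities of Proposition 3 for [F_ER′]. The one for $\{i,j\}$ holds because $T^{\mathrm{ER'}}_{ij}=3\cdot\frac13=1$.

Consider any other pair $\{a,b\}$ with $d=x_a+x_b-1>0$. It is joined by a chain with at most three edges whose inner nodes have value at least $d$:

- If one of $a,b$ is in $W$, the other is in $Q$ and $d=1/3$. The two lie on a common cycle of length seven, and all values are at least $1/3$.
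- Otherwise both lie in the tree formed by $Q$ and the leaves. Their distance in this tree is at most three, and the inner nodes have value $1$.

If the chain has two edges, then $c_{ab}\ge d$. If it has three, its middle edge belongs to $E_{ab}$ because there are no triangles, and so $T^{\mathrm{ER'}}_{ab}\ge d$. Thus $x\in P[\mathrm{F\_ER'}]$. $\square$

Example (c) locates the gap in Appendix B of Almeida and Carvalho (2014). There, a maximum flow is evaluated using only the cuts between consecutive layers. This overlooks covers such as $\{p_0,q_0\}$, which take nodes from both sides.

The point in (c) also lies in $P[\mathrm{F\_N}]$, because $T^{\mathrm N}_{ij}=4/3$ and the same chains serve for the other pairs. On this graph, therefore, [F_EC] gives a strictly better bound than each of [F_C], [F_N], and [F_R].

## 6. Conclusions

For the 3-club problem on any graph, [F_EC] is LP-equivalent to [F_S] and dominates [F_C], [F_N], and [F_R]. The equivalence follows from the signs of the errors in one least-squares fit, and the dominances follow by comparing sums term by term. Formulation [F_ER] dominates [F_R] and [F_C]. With or without its lower bounds (12), it is not LP-equivalent to [F_S] and does not dominate [F_N].
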